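# Necessary and Sufficient Conditions for All-Time Dual Path Following with a Constraint Margin on Closed Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadrotor with a three-joint arm must keep its center of mass on one closed path and its end effector on another, within state and input limits. Tariq and Akhtar gave a quadratic program for this task. Their all-time guarantee requires a low vehicle speed and assumes that the program stays feasible along the closed-loop solution. We replace these hypotheses by conditions that can be checked in advance. At any nonzero vehicle speed, some input performs the task with bounded velocities and a positive constraint margin if and only if a periodic motion does so, and this holds if and only if a cycle test on a finite graph succeeds. In that case a scalar quadratic program with two inequality rows is feasible for all time, makes both paths invariant and exponentially attractive, and respects every limit. We also study the unmodified program at low speed, with a slow barrier pole and actuators that can hold every admissible hovering posture. For paths in general position, it is feasible for all time from an explicit set of initial states exactly when a two-dimensional free space has no dead end and no fork.

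## I. Introduction

An aerial manipulator that inspects a tank or a pipe may have to circle it many times, with the tool on one route and the airframe on another [2]. Both routes must be held on every lap, within the limits of the joints and the actuators. A guarantee that lasts only while an optimization problem happens to remain feasible does not say whether such a mission can be flown.

Tariq and Akhtar [1] formulated this task as *dual path following*. They write a transverse feedback linearization (TFL) controller [3] as a quadratic program (QP) with six hard equality rows, one relaxed row for the end-effector speed, and 25 inequality rows. Their main theorem [1, Thm. 8] gives path invariance, exponential convergence and constraint satisfaction while the QP is strictly feasible. It gives existence for all time if the paths are closed, the vehicle is slow, and 19 of the rows keep a feasibility margin along the solution. The last hypothesis concerns the entire future of the closed loop, and finding a verifiable substitute is left open in [1]. The related multi-quadrotor design [4] also assumes strict feasibility.

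Joint feasibility of control barrier function (CBF) rows can be checked on a grid [5], and it can be ensured by design for box or linear constraints [6], [7], [8]. For linear systems with affine constraints, exact tests and gain selection rules are given in [9]. Backup controllers [10] and predictive path following [11] give sufficient conditions once a suitable invariant set is supplied. These results do not decide when the present task is possible. Here the hard rows leave one scalar input, and the constraints on it are nonlinear and move with the vehicle. We know of no earlier necessary and sufficient condition for this problem.

We work on a surface whose coordinates are the two path parameters. It is a version of the coordination diagram [12] and the free-space diagram [13], and we reduce torque limits to limits on the path acceleration as in [14]. Our contributions, all for closed paths, are as follows.

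1. We construct a finite graph whose cycles bound the best achievable constraint margin from both sides, for a given bound on the end-effector speed (Proposition 3).
2. For the unmodified QP of [1], we derive the feasibility hypothesis from a static condition on the paths. This requires a low speed, a slow barrier pole and enough torque to hover at every admissible posture. In that regime the condition is also necessary for paths in general position (Theorem 4).
3. At every nonzero vehicle speed, we give a QP with a closed-form solution that succeeds for all time whenever any input succeeds with bounded velocities and a positive margin (Theorem 7). It can be designed to cover any initial state that [1, Thm. 8] certifies for all time, after at most an arbitrarily small widening of the limits (Corollary 8).

Two analytic examples illustrate the conditions.

*Notation:* Tuples are stacked column vectors, $\|\cdot\|$ is the Euclidean norm and $e_i$ is the $i$th basis vector. The matrices $R_x,R_y,R_z$ are the elementary rotations. Inputs are measurable and locally bounded, and inequalities that involve them hold almost everywhere.

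## II. Preliminaries

### A. Exponential Control Barrier Functions

Let $h$ be a smooth function of the state whose first derivative does not contain the input. For gains $\nu,\lambda>0$, its exponential CBF (ECBF) row is
$$\ddot h+(\nu+\lambda)\dot h+\nu\lambda h\ge0, \tag{1}$$
and its admissible set is $\{h\ge0,\ \dot h+\nu h\ge0\}$. A solution that starts in this set and satisfies (1) stays in it [15, Thm. 1]. In particular,
$$h(t)\ge e^{-\nu(t-t')}h(t')\qquad\text{for }t\ge t'. \tag{2}$$

### B. Aerial Manipulator Model

We use the model of [1]. The configuration $q$ consists of the position, the attitude $R=R_z(\psi)R_y(\theta)R_x(\phi)$ and the joint angles $\vartheta\in\mathbb R^3$. The yaw $\psi$ is read modulo $2\pi$. The center of mass $p_c$ and the end effector $p_e=p_c+R\rho(\vartheta)$ move according to
$$m\ddot p_c=u_tRe_3-mge_3, \tag{3a}$$
$$M_r(\vartheta)(\dot\omega,\ddot\vartheta)=\tau+u_t\Upsilon(\vartheta)-c_r(\vartheta,\omega,\dot\vartheta). \tag{3b}$$
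Here $\omega$ is the body angular velocity, $u_t$ is the thrust, and $\tau\in\mathbb R^6$ stacks the body moments and joint torques. All maps are smooth, $M_r$ is positive definite, and $c_r$ vanishes at zero velocity. The state is $x=(q,\dot q,u_t,\dot u_t)$ and the input is $u=(\ddot u_t,\tau)$. Let $J_\rho:=\partial\rho/\partial\vartheta$.

The limits are $|\tau_i|\le\bar\tau_i$ and $h_j(x)\ge0$ for $j=1,\dots,13$. The *arm barriers* $h_1,\dots,h_7$ are $\vartheta_i-\underline\vartheta_i$, $\bar\vartheta_i-\vartheta_i$ and $\det J_\rho-\epsilon_J$. The six *vehicle barriers* are $\pi/2-\epsilon\pm\phi$, $\pi/2-\epsilon\pm\theta$, $u_t-\underline u_t$ and $\bar u_t-u_t$. Here $\epsilon_J,\underline u_t>0$ and $0<\epsilon<\pi/2$.

For $j\in\{c,e\}$, the path $\gamma_j$ is a smooth embedded closed curve with a regular parameterization $\sigma_j$ on $\mathcal C_j:=\mathbb R/L_j\mathbb Z$. A tube $U_j$ around it has coordinates $(s_j,\varpi_j)$ that range over the product of a disc and $\mathcal C_j$, with $s_j=0$ on $\gamma_j$ and $\varpi_j\circ\sigma_j=\mathrm{id}$. Put
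$$\alpha_j:=s_j(p_j),\qquad \ell:=\varpi_c(p_c),\qquad y:=\varpi_e(p_e).$$
The desired values of $\dot\ell$ and $\dot y$ are constants $v_c$ and $v_e$. The desired heading $\psi_{\rm des}$ is a smooth function of $p_c$. Let $X$ be the open set of states with $p_j\in U_j$, $u_t>0$, $|\phi|,|\theta|<\pi/2$, $\det J_\rho>0$ and $|\psi-\psi_{\rm des}|<\pi$.

### C. The Relaxed TFL Controller

Let $z_\perp\in\mathbb R^{12}$ collect $\alpha_c$ with its first three derivatives and $\alpha_e$ with its first derivative. Let
$$z_v:=(\dot\ell-v_c,\ \ddot\ell,\ \ell^{(3)},\ \psi-\psi_{\rm des},\ \dot\psi-\dot\psi_{\rm des}),\qquad z:=(z_\perp,z_v).$$
By [1, Prop. 1, Lemmas 3 and 5], $(\ell,y,\dot y,z)$ are smooth local coordinates on $X$. The inputs that satisfy the six hard rows are $u=u_0(x)+u_1(x)a$ with $a\in\mathbb R$, and they give
$$\dot z=\Lambda z,\qquad\dot\ell=v_c+z_{13},\qquad\ddot y=a. \tag{4}$$
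The matrix $\Lambda$ is Hurwitz, independent of $v_c$, and block diagonal with respect to $(z_\perp,z_v)$. The maps $u_0,u_1$ are smooth in $(x,v_c)$, and the $\tau$ component of $u_1$ never vanishes. We call a solution under such an input a *hard-row solution*.

Let $a_{\rm nom}:=-k_\varsigma(\dot y-v_e)$ with $k_\varsigma>0$. The controller of [1], which we call the *original QP*, is
$$\min_{a\in\mathbb R}\ \tfrac12(a-a_{\rm nom})^2\quad\text{s.t. (1) for }h_1,\dots,h_{13}\text{ and }|\tau_i|\le\bar\tau_i. \tag{5}$$
Its minimizer is locally Lipschitz on the open set $\Omega_S\subset X$ where (5) is strictly feasible [1, Thm. 4]. We write $[0,t_f)$ for the maximal interval of a solution in $\Omega_S$.

Let $\bar\Omega\subset X$ be the intersection of the 13 admissible sets. Let $V:=z^\top Sz$, where $\Lambda^\top S+S\Lambda=-I$. As in [1], fix a small $\kappa_0>0$ such that $V\le\kappa_0$ confines $p_c$ and $p_e$ to the tubes of half radius and gives $|\psi-\psi_{\rm des}|\le\pi/2$. Then $\bar\Omega\cap\{V\le\kappa_0\}$ is compact, because the admissible sets bound $\vartheta,\phi,\theta,u_t$ and their rates, and $V$ bounds $\dot p_c$ and $\dot\psi$. These bounds are uniform for bounded $v_c$ and bounded gains.

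Theorem 8 of [1] concerns solutions of (5) from $\Omega_0:=\bar\Omega\cap\Omega_S\cap\{V<\kappa_0\}$, given one strictly admissible hovering state on the paths. It states that they satisfy all limits on $[0,t_f)$ and that, for some constants $C_1,C_2>0$,
$$\|z_\perp(t)\|\le C_1e^{-C_2t}\|z_\perp(0)\|,\qquad\|z_v(t)\|\le C_1e^{-C_2t}\|z_v(0)\|. \tag{6}$$
It gives $t_f=\infty$ if $v_c$ is small and, along the solution, a bounded slack $a-a_{\rm nom}$ satisfies the 19 arm and actuator rows with a uniform margin [1, Assumption 2]. By its proof, these hypotheses keep the solution in a compact subset of $\bar\Omega\cap\Omega_S$.

## III. Problem Formulation

We take $v_c>0$, since a negative speed is handled by reversing $\sigma_c$. The lap time is $T:=L_c/v_c$. With the units fixed once, define the *margin*
$$\mu:=\min\{h_1,\dots,h_{13},\ \bar\tau_1-|\tau_1|,\dots,\bar\tau_6-|\tau_6|\}.$$

**Problem 1.** Find a locally Lipschitz feedback on an open set $\mathcal U\subset X$ and a set $\Omega\subset\mathcal U$ whose interior meets $\{z=0\}$, such that each closed-loop solution from $\Omega$

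1. exists for all $t\ge0$ and stays in a compact subset of $\mathcal U$,
2. satisfies (6), so that both paths are invariant and the vehicle speed and heading converge,
3. satisfies $\mu\ge0$ for all $t\ge0$.

The problem is solved *with a positive margin* if item 3 holds with $\mu\ge w$ for some $w>0$.

We compare our controller with arbitrary inputs, which need not be feedbacks or satisfy the hard rows. A solution $x:[0,\infty)\to X$ *follows the paths with margin* $w\ge0$ if $\dot q$ is bounded, $\mu\ge w$, and $\alpha_c$, $\alpha_e$, $\dot\ell-v_c$ and $\psi-\psi_{\rm des}$ tend to zero.

## IV. Motions on the Two Paths

### A. The Coordination Surface

When $z=0$, the thrust vector is $f(\ell):=m(v_c^2\sigma_c''(\ell)+ge_3)$. Suppose its third entry $f_3$ is positive. Then exactly one attitude $R(\ell)$ with $|\phi|,|\theta|<\pi/2$ has yaw $\psi_{\rm des}$ and $R(\ell)e_3=f/\|f\|$. Define
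$$\Sigma:=\{p=(\ell,y,\vartheta):\ f_3(\ell)>0,\ \det J_\rho(\vartheta)>0,\ \sigma_e(y)=\sigma_c(\ell)+R(\ell)\rho(\vartheta)\}.$$
Since $J_\rho$ is invertible, $\Sigma$ is a surface with local coordinates $(\ell,y)$. It may have several sheets, one for each branch of the inverse kinematics. The next lemma also holds for $v_c=0$.

**Lemma 1.** *The states in $X$ with $z=0$ correspond one to one to the pairs $(p,\dot y)\in\Sigma\times\mathbb R$. For each open $O\subset\Sigma$ with compact closure there is $\varepsilon>0$ such that this correspondence extends to a diffeomorphism from $O\times\mathbb R\times\{\|z\|<\varepsilon\}$ onto an open subset of $X$. The extension preserves $(\ell,y,\dot y,z)$, and in this chart the barriers do not depend on $\dot y$.*

*Proof.* The pair $(\ell,z)$ determines $\psi$, $\dot\psi$, and $p_c$ with its first three derivatives. Equation (3a) and its derivative then determine $u_t,\dot u_t,R,\omega$ smoothly, for $p\in\bar O$ and small $z$. The pair $(y,z)$ determines $p_e$, and $\dot y$ then determines $\dot p_e$. It remains to solve $\rho(\vartheta)=R^\top(p_e-p_c)$, after which the derivative of this equation gives $\dot\vartheta$. For $z=0$ the solutions are the points of $\Sigma$, which proves the first claim.

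By compactness there is $d>0$ such that $\rho$ is a diffeomorphism on the ball of radius $2d$ about the posture of each $p\in\bar O$. For uniformly small $z$, the equation has a solution in the ball of radius $d$. This defines a smooth map that locally inverts the coordinates $(\ell,y,\dot y,z)$. Suppose two triples give the same state. They share $\ell,y,\dot y,z$, so their postures have the same image under $\rho$. These postures are less than $2d$ apart and therefore coincide. Finally, $q$ and $u_t$ were found without using $\dot y$. ∎

The *free space* $\mathcal F\subset\Sigma$ is the set where all 13 barriers are nonnegative at $z=0$. It is compact, since on it $f_3\ge\underline u_t\sin^2\epsilon$ and $\det J_\rho\ge\epsilon_J$.

Under the hard rows the margin is a function $\mu(x,a)$, which we write as $\mu(p,\dot y,a)$ when $z=0$. It is locally Lipschitz, and it is concave in $a$ because $\tau$ is affine in $a$. Let $L_\mu$ be its Lipschitz constant on a compact set that contains the arguments below. Suppose $\mu(x_i,a_i)\ge w$ for a family of states $x_i$ within $\varepsilon$ of $x$, and $a$ is within $\varepsilon$ of an average of the $a_i$. Jensen's inequality gives
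$$\mu(x,a)\ge w-2L_\mu\varepsilon. \tag{7}$$

A *schedule* is a hard-row solution on $[0,\infty)$ with $z=0$ and bounded $\dot y$. It is thus a curve in $\Sigma$ with $\dot\ell=v_c$. A *periodic schedule* is a smooth schedule with period $nT$ for some integer $n\ge1$.

**Lemma 2.** *Let a solution follow the paths with margin $w\ge0$. Then there are times $t_k\to\infty$ such that $(q,\dot q)(t_k+\cdot)$ converges locally uniformly to the configuration and velocity of a schedule with $\mu\ge w$.*

*Proof.* The signals $q,\dot q,u_t,\tau$ are bounded and $|\theta|\le\pi/2-\epsilon$, so $\ddot q$ is bounded. Along a sequence of time shifts, $(q,\dot q)$ converges locally uniformly and $(u_t,\tau)$ converges weakly-$*$. The limit solves (3), which is affine in $(u_t,\tau)$. It has $\mu\ge w$, because the constraints on $q$ are closed and those on $(u_t,\tau)$ are closed and convex.

In the limit $p_c=\sigma_c(\ell)$, $\dot\ell=v_c$, $\psi=\psi_{\rm des}$ and $p_e=\sigma_e(y)$. By (3a), $u_t=\|f(\ell)\|$ and $R=R(\ell)$. Hence $(\ell,y,\vartheta)$ is a curve in $\Sigma$ with bounded Lipschitz $\dot y$. Equation (3b) determines $\tau$ from $q(\cdot)$, so the limit torque is that of the hard-row solution with $a=\ddot y$. ∎

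### B. A Finite Test

We now discretize schedules. The lattice is in the spirit of kinodynamic planning [16], and eventually periodic inputs certify invariance for linear systems in [17].

Fix a speed bound $B>0$. Since $\tau$ has nonzero slope in $a$, there is $A$ such that $\mu(p,\dot y,a)\ge0$ and $|\dot y|\le B$ imply $|a|\le A$. Give $\Sigma$ the metric $d\ell^2+dy^2$. Choose $d>0$ such that each point within $d$ of $\mathcal F$ is the center of a coordinate disc of radius $d$, and these discs lie in one compact subset of $\Sigma$. Coordinate differences are taken in these discs.

For a large integer $N$, let $\Delta:=T/N$ and define a directed graph $\mathcal G_N$ as follows.

- A *grid point* is a point within $d$ of $\mathcal F$ with $\ell\in(L_c/N)\mathbb Z$ and $y\in(L_e/N^3)\mathbb Z$.
- A *vertex* is a pair $(p,p_+)$ of grid points, with $p_+$ in the disc of $p$, such that $\ell_+-\ell=v_c\Delta$ and $|y_+-y|\le(B+1)\Delta$.
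- An *edge* joins $(p_-,p)$ to $(p,p_+)$ if $a:=(y_+-2y+y_-)/\Delta^2$ satisfies $|a|\le A+1$. Its weight is $\mu(p,(y_+-y)/\Delta,a)$.

Let $w_N$ be the maximum, over all cycles, of the least weight on the cycle, with $w_N=-\infty$ if there is no cycle. There are $O(N^4)$ grid points, $O(N^6)$ vertices and $O(N^7)$ edges. Bisection over the sorted weights with cycle detection finds $w_N$ in $O(N^7\log N)$ operations.

**Proposition 3.** *There are constants $C_B$ and $N_B$, determined by $A,B,d,T,L_c,L_e$ and a Lipschitz constant of $\mu$, such that the following hold for $N\ge N_B$.*

1. *If $\mathcal G_N$ has a cycle, then some periodic schedule has $\mu\ge w_N-C_B/N$.*
2. *If a schedule has $|\dot y|\le B$ and $\mu\ge w\ge0$, then $w_N\ge w-C_B/N$. Moreover, some periodic schedule with $\mu\ge w-2C_B/N$, $|\dot y|\le B+1$ and $|\ddot y|\le A+1$ passes within $C_B/N$ of a state of the given schedule.*

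*Proof.* Repeat a cycle to obtain grid points $p_k$, $k\in\mathbb Z$, with real lifts $y_k$ and edge accelerations $a_k$. Interpolate the points $(k\Delta,y_k)$ linearly. Convolving with the uniform density on $[-\Delta/2,\Delta/2]$ gives a function whose second derivative equals $a_k$ for $|t-k\Delta|<\Delta/2$. Convolve once more with a smooth probability density supported in $[-\Delta,\Delta]$, and call the result $y(t)$.

This function satisfies $|\dot y|\le B+1$, and $\ddot y(t)$ is an average of the $a_k$ with $|t-k\Delta|\le2\Delta$. Consecutive slopes differ by at most $(A+1)\Delta$. Hence, for these $k$, the pair $(y,\dot y)(t)$ is within $O(1/N)$ of $(y_k,(y_{k+1}-y_k)/\Delta)$. The curve lifts through the discs of the $p_k$ to a periodic schedule. By (7), its margin is at least the least weight of the cycle minus $O(1/N)$. This proves item 1.

For item 2, sample the schedule at the times $t_k$ when $\ell\in(L_c/N)\mathbb Z$, and round $y(t_k)$ to the grid. The rounding error is $O(N^{-3})$. The first difference quotient is therefore within $O(1/N)$ of $\dot y(t)$ for $|t-t_k|\le\Delta$. The second is within $O(1/N)$ of the average
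$$\frac1{\Delta^2}\int_{-\Delta}^{\Delta}(\Delta-|s|)\,\ddot y(t_k+s)\,ds.$$
For large $N$ the samples thus form an infinite walk in $\mathcal G_N$. By (7), its weights are at least $w-O(1/N)$. The graph is finite, so the walk contains a cycle. Applying the first construction to this cycle gives the last claim. ∎

By Lemma 2 and item 2, the inequality $w_N<-C_B/N$ certifies that no solution with $|\dot y|\le B$ follows the paths within the limits, under any input.

## V. Feasibility of the Original QP

We next ask when (5) itself stays feasible at low speed. Let $\Sigma_0$ and $\mathcal F_0$ be the surface and the free space for $v_c=0$. Their points describe hovering states on the two paths.

**Assumption 1.** Some point of $\mathcal F_0$ has all 13 barriers positive. At every point of $\mathcal F_0$, the hovering input $\tau=-mg\Upsilon(\vartheta)$ is strictly within its bounds.

The corresponding assumption in [1] requires the torque condition at one point only. We use Assumption 1 only in this section and in the examples.

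We say that $\mathcal F_0$ is *passable* if at each $p\in\mathcal F_0$ there is a slope $W\in\mathbb R$ such that
$$\partial_\ell h_j(p)+W\partial_yh_j(p)>0\quad\text{for every arm barrier with }h_j(p)=0. \tag{8}$$
This is the inward-pointing condition of Soner [18] for the system $dy/d\ell=W$. It involves only the paths, the heading and the arm kinematics.

There are two basic obstructions. A *dead end* is a strict local maximum of $\ell$ on $\mathcal F_0$ that is a limit of points with all barriers positive. A *fork* is a point of $\mathcal F_0$ where exactly one barrier $h$ vanishes, with $\partial_yh=0$, $\partial_y^2h>0$ and $\partial_\ell h<0$. Both violate (8).

The paths are in *general position* if every point of $\mathcal F_0$ where a barrier vanishes is of one of two types:

- One barrier vanishes, its gradient is nonzero, and $(\partial_yh,\partial_y^2h)\ne0$.
- Two barriers vanish, their gradients are independent, and both have $\partial_yh\ne0$.

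At a point of the first type, (8) fails only if $\partial_yh=0$ and $\partial_\ell h<0$. The point is then a fork or a dead end, according to the sign of $\partial_y^2h$. At a point of the second type, (8) can fail only if the two values of $\partial_yh$ have opposite signs. Then $\mathcal F_0$ is locally $\{y_1(\ell)\le y\le y_2(\ell)\}$, and failure means $y_1'>y_2'$, which is a dead end. In general position, therefore, $\mathcal F_0$ is passable exactly when it has no dead end and no fork.

Fix any gains for the vehicle barriers and any $\lambda>0$. Give the arm barriers the gains $(\nu,\lambda)$, where
$$Cv_c\le\nu,\qquad C\nu^2\le v_c \tag{9}$$
for a constant $C\ge1$. For instance, $\nu=v_c^{2/3}$ satisfies (9) for every $v_c\le C^{-3}$. Let $h_{\min}:=\min_{j\le7}h_j$, and for $\kappa>0$ define
$$\Omega_1:=\{x\in\bar\Omega:\ \sqrt{V}\le\kappa\,(v_c+\nu h_{\min})\}.$$

**Theorem 4.** *Under Assumption 1 there are $\kappa>0$ and $C\ge1$ such that the following hold for all $v_c,\nu>0$ that satisfy (9) and all $v_e\in\mathbb R$.*

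1. *If $\mathcal F_0$ is passable, then $\Omega_1$ is a compact subset of $\Omega_S$ and is forward invariant under (5). The original QP then solves Problem 1 with $\Omega=\Omega_1$.*
2. *If $\mathcal F_0$ has a dead end or a fork, then some solution of (5) with $x(0)\in\Omega_0\cap\Omega_1$ and $z(0)=0$ has $t_f<\infty$.*

*In general position, exactly one of the two cases occurs.*

*Proof.* By (9), $v_c\le\nu\le C^{-2}$. We take $\kappa\le1$ small and then $C$ large. The constants in $O(\cdot)$ do not depend on $\kappa,C,v_c,\nu$ or $v_e$. We use the chart of Lemma 1 for zero speed, over a neighborhood of $\mathcal F_0$. Its error variable is $\zeta:=z+v_ce_{13}$, and we write the arm barriers as $H_j(p,\zeta)$.

*Item 1.* On $\Omega_1$ we have $z,\zeta=O(\nu)$, so $V<\kappa_0$ and $\Omega_1$ is compact. The admissible sets of the joint limits give $|\dot\vartheta_i|\le\nu(\bar\vartheta_i-\underline\vartheta_i)$. Since $\dot p_c$ and $\omega$ are $O(\|\zeta\|)$, it follows that $\dot y=O(\nu)$. As $C\to\infty$, the states of $\Omega_1$ remain in one compact subset of $X$ and accumulate only at hovering states over $\mathcal F_0$. For large $C$ they therefore lie in the chart, arbitrarily close to these hovering states.

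At such a hovering state, with $v_c=a=0$, the vehicle rows and the actuator rows hold strictly by Assumption 1. By continuity they hold strictly on $\Omega_1$ for any choice $a=O(\nu)$, once $C$ is large. It remains to satisfy the seven arm rows with one such $a$.

At each $p\in\mathcal F_0$, (8) gives $W$ and a constant $C_p$ with $\partial_\ell H_j+W\partial_yH_j+C_pH_j>0$ for all $j\le7$. These inequalities persist near $(p,0)$, and increasing $C_p$ preserves them where all $H_j\ge0$. A finite cover gives $c_0,C_0>0$ such that each state of $\Omega_1$ has a slope $|W|\le C_0$ with
$$\partial_\ell H_j+W\partial_yH_j+C_0H_j\ge c_0,\qquad j\le7. \tag{10}$$
For fixed $(p,z)$, view $\dot h_j+\nu h_j$ as an affine function of $\dot y$:
$$G_j(\dot y):=(v_c+z_{13})\partial_\ell H_j+\dot y\,\partial_yH_j+\partial_\zeta H_j\Lambda z+\nu H_j.$$
If $C\ge2C_0$, then (9) and (10) give $G_j(v_cW)\ge c_0v_c+\nu h_{\min}/2-O(\|z\|)$.

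By (4), the time derivative of $G_j$ is $a\,\partial_yH_j+O(\nu^2+\|z\|)$. We pull the velocity toward the safe value $v_cW$, a device used for example in [19], by choosing
$$a:=\lambda(v_cW-\dot y)=O(\nu).$$
Then $a\,\partial_yH_j=\lambda G_j(v_cW)-\lambda G_j(\dot y)$ for all seven barriers at once. The left side of (1) is therefore
$$\dot G_j+\lambda G_j\ \ge\ \lambda\,(c_0v_c+\nu h_{\min}/2)-O(\nu^2+\|z\|).$$
We have $\nu^2\le v_c/C$ and $\|z\|=O(\kappa)(v_c+\nu h_{\min})$. The right side is thus positive for small $\kappa$ and large $C$. Hence $\Omega_1\subset\Omega_S$.

A solution from $\Omega_1$ stays in $\bar\Omega$. Since $\dot V\le-V/\|S\|$, the quantity $\sqrt V$ decays at least as fast as $e^{-\nu t}$ for large $C$. By (2), $v_c+\nu h_{\min}$ decays no faster than $e^{-\nu t}$. The solution therefore stays in the compact set $\Omega_1$, and $t_f=\infty$. The bounds (6) follow from (4). Finally, take a point with all barriers positive. The state over it with $z=0$ and $\dot y=0$ is interior to $\Omega_1$ for large $C$.

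*Item 2.* We consider only states with $z=0$ and write $H_j(p)$ for $H_j(p,v_ce_{13})$. These functions tend to the zero-speed barriers in $C^2$ as $v_c\to0$. Center the coordinates at the obstruction, and work in a small rectangle $|\ell|\le d_1$, $|y|\le d_2$ on which the hovering input is strictly within its bounds. Let $C_3>0$ bound $|\partial_\ell H_j|$ and $|\partial_\ell^2H_j|$ there, and put $\eta:=v_c/\nu\le1/C$.

Call $p$ a *starting point* if all $H_j(p)\ge4C_3\eta$. Take the state over such a point with $\dot y=0$, and take $a=0$. Then $\dot h_j+\nu h_j\ge3C_3v_c$, and the left side of (1) is at least $C_3v_c(3\lambda-\nu-v_c)>0$. The vehicle and actuator conditions hold strictly for small $v_c$. This state therefore lies in $\Omega_0\cap\Omega_1$.

At a dead end, choose $d_2$ and then $d_1$ so that the top, bottom and right sides of the rectangle miss $\mathcal F_0$. For small $v_c$ we have $\min_jH_j<0$ on these sides. Fix a point inside the rectangle with all barriers positive. It is a starting point for large $C$. Its solution has $\dot\ell=v_c$ and cannot reach any of the three sides, so $t_f\le2d_1/v_c$.

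At a fork, let $H$ be the barrier concerned and let $\underline H(\ell):=\min_{|y|\le d_2}H(\ell,y)$. Choose $d_2$, then $d_1$ and $c>0$, so that the following hold for all small $v_c$:

- The other barriers exceed $c$, and $\partial_\ell H\le-c$, on the rectangle.
- $H\ge c$ on the top and bottom sides.
- $\underline H(-d_1)\ge c$ and $\underline H(d_1)\le-c$.

For large $C$ there are $\ell_0<\ell_1$ with $\underline H(\ell_0)=4C_3\eta$ and $\underline H(\ell_1)=-\eta$. They satisfy $\ell_1-\ell_0=O(\eta)$, so $t_1:=(\ell_1-\ell_0)/v_c=O(1/\nu)$. Choose $y^*$ with $H(\ell_1,y^*)=-\eta$. On the segment $I:=[\ell_0,\ell_1]\times\{y^*\}$ we have $H=O(\eta)$. By (2), a solution that has $H\ge c/2$ at some time keeps $H\ge ce^{-\nu t_1}/2$ until $t_1$. This lower bound stays away from zero as $C$ grows. For large $C$, such a solution cannot meet $I$ afterwards.

Every point of $\{\ell_0\}\times[-d_2,d_2]$ is a starting point. Suppose that all their solutions exist on $[0,t_1]$. Stop each one when it first meets the top or bottom side, or else at $t_1$, and record the sign of $y-y^*$ at that time. The sign is nonzero because $H(\ell_1,y^*)<0$.

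We claim that the sign is locally constant. If a solution meets neither side, this follows from continuous dependence. If it stops on the top side, each nearby solution has by then either stopped there or arrived above $I$ with $H\ge c/2$. In the second case it stays above $I$ until it stops. The bottom side is symmetric. The sign is therefore constant on the segment of starting points. It differs at the two ends, which is a contradiction. ∎

In case 1, compactness of $\Omega_1\subset\Omega_S$ shows that [1, Assumption 2] holds along every solution from $\Omega_1$. This set also allows starts from rest. A hovering state has $\sqrt V=v_c\sqrt{S_{13,13}}$, so for $\nu=v_c^{2/3}$ it lies in $\Omega_1$ whenever $h_{\min}\ge v_c^{1/3}\sqrt{S_{13,13}}/\kappa$. The argument at a fork is an instance of a known obstruction to continuous safe feedback [20].

## VI. Proposed Controller

We now drop Assumption 1, passability and the bound on the speed. We keep the hard rows and the cost of (5), and replace its 25 inequality rows by two. For a smooth function $a_0$ on an open set $\mathcal U\subset X$ and a constant $b>0$, the controller is
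$$a^\star(x)=\arg\min_{a\in\mathbb R}\ \tfrac12(a-a_{\rm nom})^2\quad\text{s.t.}\quad|a-a_0(x)|\le b. \tag{11}$$
This QP is strictly feasible on all of $\mathcal U$. Its solution is
$$a^\star=\max\{a_0-b,\ \min\{a_{\rm nom},\ a_0+b\}\},$$
which is locally Lipschitz. We must choose $a_0$ and $b$ so that the two rows imply all the limits.

### A. A Corridor Around a Periodic Schedule

Write a periodic schedule as $y=\Gamma(\tilde\ell)$, where $\tilde\ell\in\mathbb R/nL_c\mathbb Z$ is the vehicle coordinate together with a lap count. Fix $k_1,k_2>0$ with $k_2^2\ge4k_1$, and set
$$r:=y-\Gamma(\tilde\ell),\qquad a_\Gamma:=\Gamma''(\tilde\ell)\dot\ell^2+\Gamma'(\tilde\ell)\ddot\ell-k_2\dot r-k_1r. \tag{12}$$
By (4), the vector $\xi:=(r,\dot r,z)$ satisfies
$$\dot\xi=\Lambda_r\xi+e_2(a-a_\Gamma), \tag{13}$$
where $\Lambda_r$ is Hurwitz and does not depend on $\Gamma$. Let $E:=\xi^\top P\xi$, where $\Lambda_r^\top P+P\Lambda_r=-I$.

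For $a_0=a_\Gamma$, the rows of (11) are the ECBF rows of the two barriers $b/k_1\pm r$. Such a pair is always compatible, as observed in [8]. The next lemma shows that the lap count can be read from the state, so that the feedback needs no memory.

**Lemma 5.** *Let a periodic schedule have positive margin. After an arbitrarily $C^2$-small change of $\Gamma$, the variables $(\tilde\ell,\xi)$ are coordinates on a neighborhood $\mathcal U_0\subset X$ of its orbit. There are $E_0,b_0>0$ such that $\{E\le E_0\}\subset\mathcal U_0$ is compact and, whenever $|a-a_\Gamma|\le b_0$,*
$$\mu>0\ \text{ on }\{E\le E_0\},\qquad\dot E<0\ \text{ on }\{E_0/2\le E\le E_0\}.$$

*Proof.* Within one period, two states can coincide only at times $t$ and $t+kT$ with $0<k<n$. For a real lift of $y$, this requires
$$y(t+kT)-y(t)\in L_e\mathbb Z,\qquad\dot y(t+kT)-\dot y(t)=0. \tag{14}$$
Add $\mathrm{Re}(\beta e^{2\pi it/(nT)})$ to $y$, with $\beta\in\mathbb C$. The two differences change by the real part and by a nonzero multiple of the imaginary part of
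$$\beta\,(e^{2\pi ik/n}-1)\,e^{2\pi it/(nT)}.$$
For each $k$ and each element of $L_e\mathbb Z$, (14) thus determines $\beta$ as a smooth function of $t$. These countably many curves have measure zero in $\mathbb C$. Choose a small $\beta$ outside them. The margin stays positive, and the orbit no longer meets itself within a period.

By Lemma 1, $(\tilde\ell,\xi)$ determines a state for small $\xi$, and this map is a local diffeomorphism. It is injective on the compact circle $\xi=0$, and hence on a neighborhood of it. On that circle $a_\Gamma$ is the acceleration of the schedule. Continuity gives $\mu>0$ for small $E_0$ and $b_0$. By (13), $\dot E\le-\|\xi\|^2+2b_0\|P\|\|\xi\|$, which gives the second claim after $b_0$ is reduced. ∎

### B. Reaching the Corridor

**Lemma 6.** *Let a hard-row solution from $x_0$ follow the paths with margin $w>0$. Then there are a periodic schedule as in Lemma 5 and a hard-row solution from $x_0$, on a finite interval, with smooth $a$ and positive margin. This solution is an embedded arc and ends in $\{E<E_0/2\}$.*

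*Proof.* By Lemma 2, time shifts of the given solution converge to a schedule with $\mu\ge w$. The variables $u_t$ and $\dot u_t$ converge as well, since they are functions of $(\ell,z)$ and $z\to0$. Apply item 2 of Proposition 3 to this schedule, and then apply Lemma 5. For large $N$ we obtain a periodic schedule with $\mu\ge w/2$ that passes within $O(1/N)$ of a state $x(t_1)$ of the given solution. The derivatives $\Gamma'$ and $\Gamma''$ are bounded independently of $N$.

Follow the given solution until $t_1$. Afterwards apply $a=a_\Gamma$, with $\tilde\ell$ continued along the motion, in a fixed chart of Lemma 1 around $\mathcal F$. Since $\xi(t_1)=O(1/N)$, (13) shows that $\xi$ stays $O(1/N)$ and tends to zero. By (12), the state and $a$ stay within $O(1/N)$ of their values on the periodic schedule at the same $\tilde\ell$. For large $N$ the margin is therefore at least $w/4$. At some time $t_2>0$ the state lies in $\{E<E_0/2\}$.

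The signal $a$ is bounded on $[0,t_2+1]$. Replace it on $[0,t_2]$ by smooth averages over short forward intervals. As the intervals shrink, the solutions from $x_0$ converge uniformly. By (7), the margin stays positive, and the end point stays in $\{E<E_0/2\}$.

If $z(x_0)\ne0$, then $\dot V<0$ along the solution, so it is an embedded arc. If $z(x_0)=0$, then $\dot\ell=v_c\ne0$, and a self-intersection requires (14) for some $t\ge0$ and $k\ge1$. Add $\beta_1t^2+\beta_2t^3$ to $y$, which preserves the initial state. With $s:=kT$, (14) becomes a pair of affine equations for $(\beta_1,\beta_2)$ with determinant
$$s^2(6t^2+6ts+s^2)>0.$$
As in Lemma 5, almost every small pair $(\beta_1,\beta_2)$ removes all self-intersections. Small pairs preserve the other properties. ∎

### C. Path Invariance and Safety for All Time

The following theorem is our main result. The last part of its proof extends a feedback along a trajectory, as in the construction of patchy feedbacks [21], but keeps the function $a_0$ smooth.

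**Theorem 7.** *Let $\gamma_c$ and $\gamma_e$ be closed, and let $v_c>0$ be arbitrary. The following statements are equivalent.*

- *(a) Some solution, under some input, follows the paths with a positive margin.*
- *(b) Some periodic schedule has a positive margin.*
- *(c) $w_N>C_B/N$ for some $B>0$ and some $N\ge N_B$.*
- *(d) There are $a_0$, $b$ and an open set $\Omega$ such that, for every $v_e\in\mathbb R$, the controller (11) solves Problem 1 with a positive margin.*

*Moreover, the data in (d) can be chosen with $\Omega$ containing a given state $x_0\in X$ if and only if some hard-row solution from $x_0$ follows the paths with a positive margin.*

*Proof.* Suppose (a) holds with margin $w$. Lemma 2 gives a schedule with $\mu\ge w$ and some speed bound $B$. By Proposition 3, $w_N\ge w-C_B/N$, so (c) holds for every $N\ge N_B$ with $N>2C_B/w$. Item 1 of the same proposition shows that (c) implies (b).

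Suppose (b) holds. Take $\mathcal U=\mathcal U_0$, $a_0=a_\Gamma$ and $b=b_0$ from Lemma 5, and let $\Omega:=\{E<E_0\}$. For every $v_e$ we have $|a^\star-a_\Gamma|\le b_0$. A solution from $\Omega$ therefore stays in the compact set $\{E\le E_0\}$ and exists for all time. By compactness, $\mu$ has a uniform positive lower bound there. The bounds (6) follow from (4). This proves (d), and (d) implies (a) directly.

In the last claim, necessity holds because the closed loop satisfies the hard rows. For sufficiency, take the periodic schedule and the arc $x^*(\cdot)$ of Lemma 6. If $x_0\in\{E<E_0\}$, the previous paragraph applies. Otherwise we blend two feedbacks. Since the arc is compact and embedded, its input extends to a smooth function $a_1$ on $X$.

By Sard's theorem, choose a regular value $c\in(E_0/2,E_0)$ of $t\mapsto E(x^*(t))$. Let $x_1$ be the first point of the arc in $\{E\le c\}$. At $x_1$, both $a_1$ and $a_\Gamma$ give $\dot E<0$ and $\mu>0$. Hence, on a closed ball about $x_1$, both give $\dot E\le-c'$ and $\mu\ge c'$ for some $c'>0$. The same is true of their convex combinations, because $\dot E$ is affine and $\mu$ is concave in $a$.

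For $0<\varepsilon<E_0-c$, let $\chi:X\to[0,1]$ be smooth, equal to one on $\{E\le c\}$ and equal to zero outside $\{E<c+\varepsilon\}$. On $\mathcal U:=X$, define
$$a_0:=\chi a_\Gamma+(1-\chi)a_1.$$
Under $a=a_0(x)$, the solution from $x_0$ follows the arc until it first reaches $E=c+\varepsilon$. That point tends to $x_1$ as $\varepsilon\to0$. On the ball, the vector field is bounded independently of $\varepsilon$. For small $\varepsilon$, the solution therefore enters $\{E<c\}$ within a further time $2\varepsilon/c'$, without leaving the ball. Its margin is positive throughout.

Fix such an $\varepsilon$. On compact sets, the closed loop of (11) differs from that of $a=a_0(x)$ by $O(b)$, uniformly in $v_e$. Grönwall's inequality then gives $b\in(0,b_0]$ and an open neighborhood of $x_0$ from which every solution of (11) reaches $\{E<c\}$ with a uniform positive margin. On $\{E\le c\}$ we have $a_0=a_\Gamma$, so Lemma 5 keeps the solution there with a positive margin. Take $\Omega$ to be the union of this neighborhood and $\{E<c\}$. ∎

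Further smooth constraints on $q$, such as clearance from a fixed obstacle, can be included in $\mu$ and $\mathcal F$ without changing this proof. We now compare the hypothesis of Theorem 7 with that of [1].

**Corollary 8.** *Let a solution of the original QP stay in a compact subset of $\bar\Omega\cap\Omega_S$ for all time, as it does under the all-time hypotheses of [1, Thm. 8]. Then statement (d) holds with $x(0)\in\Omega$ once every limit is widened by any sufficiently small positive amount. No widening is needed if all barriers are positive at $x(0)$ and $\tau(t)$ keeps a positive distance from its bounds.*

*Proof.* The solution is a hard-row solution that follows the paths with margin zero. Widening the limits makes the margin positive, so Theorem 7 gives the first claim.

For the second claim, let $\mathcal L$ be the $\omega$-limit set of the solution. It is compact and invariant, and it lies in $\bar\Omega\cap\Omega_S\cap\{z=0\}$. Suppose $h_j(x)=0$ at some $x\in\mathcal L$. By (2), $h_j$ vanishes along the backward orbit of $x$. Its row is therefore an equality at the applied value $a$. A strictly feasible value $\hat a$ then gives $(\hat a-a)\,\partial_yh_j>0$. Thus all barriers that vanish at $x$ have derivatives $\partial_yh_j$ of the same nonzero sign.

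A partition of unity gives a smooth function $Q$ on $\Sigma$ such that $Q\,\partial_yh_j>0$ wherever $h_j=0$ on $\mathcal L$. By compactness, there are $c>0$ and $t_1\ge0$ such that, for $t\ge t_1$, the solution lies in a chart of Lemma 1 and
$$\max\{h_j,\ Q\,\partial_yh_j\}\ge c\qquad\text{for all }j.$$
Let $\chi(t)$ rise smoothly from zero at $t_1$ to one at $t_1+1$. Replace $y(t)$ by $y(t)+\varepsilon\chi(t)Q(p(t))$, and leave $\ell$ and $z$ unchanged.

This changes the state and $\tau$ by $O(\varepsilon)$, uniformly in time, so the torque margin stays positive. On $[0,t_1+1]$, the barriers stay positive by (2). For later times they are at least $\min\{c-O(\varepsilon),\ c\varepsilon-O(\varepsilon^2)\}$. For small $\varepsilon$ we obtain a hard-row solution from $x(0)$ with a positive margin, and Theorem 7 applies. ∎

## VII. Examples

*Coaxial circles.* Let $\sigma_c(\ell)=\varrho(\cos\ell,\sin\ell,0)$ and $\psi_{\rm des}=\ell+\pi/2$, and let $\sigma_e(y)=R_z(y)\sigma_e(0)$ be a second circle about the same axis. At any speed,
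$$u_t=m\sqrt{g^2+\varrho^2v_c^4},\qquad\theta=0,\qquad\tan\phi=-\varrho v_c^2/g.$$
By symmetry, each point of $\Sigma$ lies on a periodic schedule with constant $y-\ell$ and constant $\vartheta$. Its torque is the constant
$$\tau=c_r\big(\vartheta,\ v_cR_x(\phi)^\top e_3,\ 0\big)-u_t\Upsilon(\vartheta).$$
Theorem 7 applies as soon as these values and $\vartheta$ are strictly within the limits at one point of $\Sigma$. No other bound on $v_c$ enters.

*A fork.* Let $\psi_{\rm des}=0$, and let $\vartheta^*$ be a posture at which one joint limit is active and the other arm barriers are positive. Near $\rho(\vartheta^*)$, the active barrier $h$ is a function of $\rho$ with nonzero gradient. Let $n_1$ be the unit vector along this gradient, and let $n_2\perp n_1$ be a unit vector. For small $\varepsilon>0$, take
$$\sigma_c(\ell)=\varepsilon(n_1\cos\ell+n_2\sin\ell),\qquad\sigma_e(y)=\rho(\vartheta^*)+\varepsilon\big(n_1(1+\cos y)+n_2\sin y\big),$$
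with thrust and torque bounds wide enough for Assumption 1.

One sheet of $\Sigma_0$ is the whole torus. On it, $h/(\varepsilon\|\nabla h\|)$ tends in $C^2$ to $1+\cos y-\cos\ell$ as $\varepsilon\to0$. For a fixed small $\varepsilon$, the implicit function theorem gives a fork near $(-\pi/2,\pi)$. The barrier is positive at all other points with the same $\ell$, and on the whole circle $y=0$. Take $\nu=v_c^{2/3}$ with $v_c$ small. By Theorem 4, the original QP fails in finite time from one of the starting points in its proof.

That initial state is recoverable. Move $y$ smoothly to $2\pi$ within time $1/\nu$, with $\dot y=O(\nu)$ and $\ddot y=O(\nu^2)$, and then hold it. During the move $\ell$ advances by $\eta$, so $H\ge3C_3\eta$ inside the rectangle of the proof. Outside the rectangle, $H$ stays positive because $\ell$ is close to the fork. This motion has a positive margin for small $v_c$. By Theorem 7, the controller (11) can be designed to succeed for all time from the same state, with the same limits.

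## VIII. Conclusion

On closed paths and at any nonzero vehicle speed, dual path following with bounded velocities and a positive margin is possible exactly when a periodic schedule with a positive margin exists. A finite graph detects this, and a two-row QP then gives path invariance, exponential convergence and constraint satisfaction for all time. At low speed, under Assumption 1 and the gain condition (9), the original QP is feasible for all time from an explicit set when the free space is passable. It fails from some admissible state when there is a dead end or a fork.

The results have several limitations. The boundary case in which the best margin is exactly zero is not decided. The width $b$ may be small, and the feedback in the last part of Theorem 7 depends on the chosen initial state. We have not run simulations. Wider corridors and a cheaper test are natural next steps.

## References

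[1] H. Tariq and A. Akhtar, "Dual path following for an aerial manipulator under state and input constraints via transverse feedback linearization," arXiv:2611.01442, 2026.

[2] A. Ollero, M. Tognon, A. Suarez, D. Lee, and A. Franchi, "Past, present, and future of aerial robotic manipulators," *IEEE Trans. Robot.*, vol. 38, 2022.

[3] C. Nielsen and M. Maggiore, "On local transverse feedback linearization," *SIAM J. Control Optim.*, vol. 47, 2008.

[4] H. Tariq and A. Akhtar, "Decentralized safe path following for multiple quadrotors on intersecting paths with theoretical guarantees," arXiv:2610.00208, 2026.

[5] X. Tan and D. V. Dimarogonas, "Compatibility checking of multiple control barrier functions for input constrained systems," in *Proc. IEEE CDC*, 2022.

[6] W. Shaw Cortez and D. V. Dimarogonas, "Correct-by-design control barrier functions for Euler–Lagrange systems with input constraints," in *Proc. ACC*, 2020.

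[7] M. Alyaseen, N. Atanasov, and J. Cortés, "Safe control of second-order systems with linear constraints," arXiv:2503.10953, 2025.

[8] M. H. Cohen, E. Lavretsky, and A. D. Ames, "Compatibility of multiple control barrier functions for constrained nonlinear systems," arXiv:2509.04220, 2025.

[9] S. S. Mousavi, M. H. Cohen, P. Mestres, and A. D. Ames, "Feasibility and explicit safety filters for control barrier functions in linear systems," arXiv:2604.04235, 2026.

[10] L. Gacsi, A. K. Kiss, E. Das, and T. G. Molnar, "Enforcing mixed state-input constraints with multiple backup control barrier functions: A projection-based approach," arXiv:2603.17097, 2026.

[11] T. Faulwasser and R. Findeisen, "Nonlinear model predictive control for constrained output path following," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[12] P. A. O'Donnell and T. Lozano-Pérez, "Deadlock-free and collision-free coordination of two robot manipulators," in *Proc. IEEE ICRA*, 1989.

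[13] H. Alt and M. Godau, "Computing the Fréchet distance between two polygonal curves," *Int. J. Comput. Geom. Appl.*, vol. 5, 1995.

[14] J. E. Bobrow, S. Dubowsky, and J. S. Gibson, "Time-optimal control of robotic manipulators along specified paths," *Int. J. Robot. Res.*, vol. 4, 1985.

[15] Q. Nguyen and K. Sreenath, "Exponential control barrier functions for enforcing high relative-degree safety-critical constraints," in *Proc. ACC*, 2016.

[16] B. Donald, P. Xavier, J. Canny, and J. Reif, "Kinodynamic motion planning," *J. ACM*, vol. 40, 1993.

[17] T. Anevlavis, Z. Liu, N. Ozay, and P. Tabuada, "Controlled invariant sets: Implicit closed-form representations and applications," arXiv:2107.08566, 2021.

[18] H. M. Soner, "Optimal control with state-space constraint I," *SIAM J. Control Optim.*, vol. 24, 1986.

[19] T. G. Molnar, R. K. Cosner, A. W. Singletary, W. Ubellacker, and A. D. Ames, "Model-free safety-critical control for robotic systems," *IEEE Robot. Autom. Lett.*, vol. 7, 2022.

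[20] W. Zou et al., "Policy bifurcation in safe reinforcement learning," arXiv:2403.12847, 2024.

[21] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.
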